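# Minimax Error and Variance Breakdown at the Least-Favorable Regression Design: $h\log p\to c\in(0,\infty)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear model $Y=X\theta_0+W$ with i.i.d. errors from Huber's gross-errors class $F=(1-\varepsilon)\Phi+\varepsilon H$, where $\varepsilon\in(0,1)$ is known and $H$ is symmetric. For a Gaussian design with $n/p\to m$, Donoho and Montanari found that the minimax variance of the Huber estimate breaks down at $m\,I(F_\varepsilon^*)=1$. Here $F^*_\varepsilon$ is Huber's least informative law.

We let Nature choose the design as well, and let the statistician use any estimator. The design is deterministic and arbitrary, except that its maximal leverage obeys $h\to0$ and $\limsup h\log p\le c$. We solve this game exactly. The asymptotic minimax value of the largest error in a fitted value is $J_\varepsilon^{-1}(c)$, where
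$$
J_\varepsilon(t)=-\log\min_{\lambda>0}\Big\{(1-\varepsilon)\,\mathbb E\,e^{t\psi_\lambda(Z-t)}+\varepsilon\cosh(\lambda t)\Big\},
$$
$Z\sim N(0,1)$, and $\psi_\lambda$ is Huber's score. The one-way layout is least favorable. The value is approached by $(M)$-estimates whose scores are smooth perturbations of Huber's.

The value is finite exactly when
$$
c<c^*(\varepsilon)=\tfrac12\log\frac1{\varepsilon(2-\varepsilon)} .
$$
Below this point, the minimax asymptotic variance of a standardized contrast is $1/I(F^*_\varepsilon)$ for every design. At and above it, the one-way layout makes that variance infinite for every estimator. The same constant is the worst-design breakdown point of the Huber and least absolute deviations estimates, under randomly placed outliers with random signs.

## 1. Introduction

Huber's 1964 paper [Hub64] posed robust estimation as a game and solved it for a location parameter. His Wald Lectures [Hub73] turned to regression with many parameters. There the design was a fixed matrix, and the quantity governing the asymptotics was its largest leverage. Recent exact results on this problem mostly replace the fixed matrix by a random one. This paper returns to the fixed matrix and computes what can be guaranteed from its leverages alone.

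### 1.1 $(M)$-estimates with a Fixed Design

We observe $Y=X\theta_0+W$, where $X\in\mathbb R^{n\times p}$ is deterministic and has rank $p$. The errors $W_j$ are i.i.d. with a law in
$$
\mathcal F_\varepsilon=\{\alpha\Phi+\varepsilon H:\ H\text{ symmetric about }0\},\qquad \alpha=1-\varepsilon\in(0,1).
$$
No moments or smoothness are required of $H$. The *leverages* $h_i$ are the diagonal entries of $P=X(X^{\mathsf T}X)^{-1}X^{\mathsf T}$, and $h=\max_i h_i$.

A *score* is a bounded, continuous, odd, nondecreasing function $\psi\not\equiv0$. Its $(M)$-estimate minimizes $\sum_j\rho(Y_j-X_j\cdot\theta)$, where $\rho'=\psi$. Huber's score is $\psi_\lambda(x)=\max(-\lambda,\min(x,\lambda))$.

### 1.2 Minimax Robustness for Random Designs

For fixed $p$, the minimax asymptotic variance is $1/I(F_\varepsilon^*)$, the reciprocal of the least Fisher information in the class. For an i.i.d. Gaussian design with $n/p\to m$, Donoho and Montanari [DM15] obtained the value
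$$
\frac1{I(F^*_\varepsilon)-1/m}
$$
for the best-tuned Huber estimate, and the value $+\infty$ once $m\,I(F_\varepsilon^*)\le1$. This is a breakdown of variance in the sense of [DH83].

The formula suggests a rule for practice: keep the number of observations per parameter above $1/I(F_\varepsilon^*)$. But it concerns one family of estimators and one kind of design. We ask which rule is valid for all designs, and whether a better estimator could relax it.

### 1.3 High-Dimensional Asymptotics for Fixed Designs

Huber proved asymptotic normality of contrasts when $hp^2\to0$, and went further by formal expansions [Hub73]. Yohai and Maronna reached $hp^{3/2}\to0$ [YM79]. Portnoy [Por85] and Mammen [Mam89] allowed $p$ to grow almost as fast as $n^{2/3}$.

Lei, Bickel and El Karoui [LBEK18] proved coordinatewise normality for $p\asymp n$. They assume a strongly convex loss, light-tailed errors, and design conditions which they verify for random matrices. For symmetric errors, d'Orsi, Novikov and Steurer [dNS21] obtained the optimal $\ell_2$ rate of the Huber estimate when the column space is well spread. In $\ell_1$ error correction, random corruptions are known to be correctable under incoherence conditions with logarithmic factors and unspecified constants; see for example [Li13]. A recent criterion identifies deterministic matrices that share the Gaussian $\ell_1$ threshold [PC27]. None of these works determines a minimax value over designs.

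Let $\mathcal D(c)$ be the class of all sequences of designs $\mathbf X=(X_n)$ with
$$
h\to0,\qquad \limsup\,h\log p\le c .
$$
With equal leverages $h=p/n$, so $p$ may be of order $n/\log n$.

One member of $\mathcal D(c)$ has a special role. The *one-way layout* $\mathbf X^c$ has $p=\lceil k^2e^{ck}\rceil$ cells with $k$ observations each, for $k=2,4,6,\dots$, and one location parameter per cell. For this design $h=1/k$ and $h\log p\to c$.

### 1.4 Variance Breakdown

We use two payoffs. The first is the smallest attainable uniform error of the fitted values:
$$
\mathcal T(\mathbf X)=\inf\Big\{t>0:\ \inf_{\hat\theta}\ \sup_{\theta_0,\,F\in\mathcal F_\varepsilon}\mathbb P\big(\|X(\hat\theta-\theta_0)\|_\infty>t\big)\to0\Big\}.
$$
The second is the minimax asymptotic variance of the hardest contrast. With $\sigma_a^2=a^{\mathsf T}(X^{\mathsf T}X)^{-1}a$, it is
$$
\mathcal V(\mathbf X)=\lim_{K\to\infty}\limsup_n\ \sup_{a\ne0}\ \inf_{T}\ \sup_{\theta_0,\,F\in\mathcal F_\varepsilon}\mathbb E\min\Big\{\frac{(T-a^{\mathsf T}\theta_0)^2}{\sigma_a^2},\,K\Big\}.
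$$
Both infima run over all estimators. The truncation is the usual one of local asymptotic minimax theory.

Our main results, Theorems 5.1 and 5.2, state that
$$
\max_{\mathbf X\in\mathcal D(c)}\mathcal T(\mathbf X)=\begin{cases}J_\varepsilon^{-1}(c),&c<c^*(\varepsilon),\\ \infty,&c\ge c^*(\varepsilon),\end{cases}
\qquad
\max_{\mathbf X\in\mathcal D(c)}\mathcal V(\mathbf X)=\begin{cases}1/I(F^*_\varepsilon),&c<c^*(\varepsilon),\\ \infty,&c\ge c^*(\varepsilon).\end{cases}
$$
The one-way layout attains both maxima. So the number of observations per parameter needed to protect every equal-leverage design is $(1+o(1))\log p/c^*(\varepsilon)$, and no estimator can lower it.

The main work is the upper bound. For least squares, $1/h_i$ acts as an effective number of observations behind the $i$-th fitted value. We show that this remains true for suitable robust estimates on the scale of large deviations, with no loss in the exponent and whatever the off-diagonal structure of $P$.

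### 1.5 Illustration

Take $\varepsilon=0.1$, so that $c^*=0.8304$ and $1/I(F^*_\varepsilon)=1.490$. Table 1 gives the minimax uniform error and the corresponding Huber tuning. The last row is what one would predict by treating the fitted values as $p$ independent normal variables with Huber's minimax variance. That prediction is accurate for small $c$ and gives no warning of the breakdown.

| $c$ | 0.081 | 0.290 | 0.711 | 0.822 | $c^*$ |
|---|---|---|---|---|---|
| minimax error $J_\varepsilon^{-1}(c)$ | 0.5 | 1 | 2 | 3 | $\infty$ |
| tuning $\lambda$ | 1.09 | 0.98 | 0.70 | 0.49 | – |
| $\sqrt{2c/I(F^*_\varepsilon)}$ | 0.49 | 0.93 | 1.46 | 1.57 | 1.57 |

*Table 1. Minimax uniform error at the least-favorable design, $\varepsilon=0.1$.*

## 2. Reminders

### 2.1 The Classical Game

Let $V(\psi,F)=\mathbb E_F\psi^2/(\mathbb E_F\psi')^2$, and put
$$
\bar A(\lambda)=\alpha\,\mathbb E\psi_\lambda(Z)^2+\varepsilon\lambda^2,\qquad \bar B(\lambda)=\alpha\,\mathbb P(|Z|\le\lambda).
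$$
Huber [Hub64] showed that $\min_\lambda\bar A/\bar B^2=1/I(F^*_\varepsilon)$. At the minimizer $\kappa^*$ one has $\bar A=\bar B=I(F_\varepsilon^*)$. The law $F^*_\varepsilon$ belongs to $\mathcal F_\varepsilon$ and has an absolutely continuous density.

We also need the local asymptotic minimax theorem [HŠ67, Háj72]. Let $Y=sv+W$ with errors from $F^*_\varepsilon$, where $\|v\|=1$ and $\|v\|_\infty\to0$. Then
$$
\liminf_n\ \inf_T\sup_{s}\ \mathbb E\min\{(T-s)^2,K\}\ \ge\ \mathbb E\min\{Z^2/I(F^*_\varepsilon),K\}.\tag{2.1}
$$

### 2.2 Leverage

Let $\mathcal L$ be the column space of $X$. We have $\sum_ih_i=p$, and
$$
u_i^2\le h_i\|u\|^2\qquad\text{for all }u\in\mathcal L.\tag{2.2}
$$
Each contrast $a$ corresponds to the unit vector $v=X(X^{\mathsf T}X)^{-1}a/\sigma_a\in\mathcal L$, through $a^{\mathsf T}\theta/\sigma_a=\langle v,X\theta\rangle$.

### 2.3 Three Inequalities

Let $G$ be a standard Gaussian vector, and let $f$ be $L$-Lipschitz with $\mathbb Ef(G)=0$. Then [Pis86, BLM13]
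$$
\mathbb Ee^{f}\le e^{L^2/2},\qquad \mathbb Ef^2\le\mathbb E\|\nabla f\|^2,\qquad \mathbb Ee^f\le\mathbb E\,e^{\pi^2\|\nabla f\|^2/8}.\tag{2.3}
$$
If $\nu$ has relative entropy $D$ with respect to $\mathbb P$, then for $\nu$-integrable $f$,
$$
\mathbb E_\nu f\le D+\log\mathbb Ee^f.\tag{2.4}
$$
For independent random symmetric matrices $Q_j$ and $\beta>0$, Tropp [Tro12, Theorem 3.6] gives
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_jQ_j\Big)\le s\Big)\le e^{\beta s}\operatorname{Tr}\exp\Big(\sum_j\log\mathbb Ee^{-\beta Q_j}\Big).\tag{2.5}
$$

## 3. Least-Favorable Contamination

This section concerns a scalar problem. All proofs are in the Appendix.

### 3.1 The Envelope Functional $\Gamma$

For a score $\psi$ and $x\ge0$, define
$$
\Gamma(\psi,x)=\alpha\,\mathbb Ee^{x\psi(Z-x)}+\varepsilon\cosh(x\|\psi\|_\infty).
$$
Thus $J(t)=J_\varepsilon(t)=-\log\inf_\lambda\Gamma(\psi_\lambda,t)$.

**Lemma 3.1.** *For every $F\in\mathcal F_\varepsilon$, $\ \mathbb E_Fe^{x\psi(W-x)}\le\Gamma(\psi,x)$. Moreover,*
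$$
\Gamma(\psi,x)=\alpha e^{-x^2/2}\,\mathbb E\cosh\big(x(Z-\psi(Z))\big)+\varepsilon\cosh(x\|\psi\|_\infty).\tag{3.1}
$$

### 3.2 The Saddlepoint

Let $\phi$ be the standard normal density. Given $t,\lambda>0$, define an even function $f$ by
$$
f(y)=\alpha\phi(y)\quad(|y|\le\lambda+t),\qquad f(y+2t)=e^{-2\lambda t}f(y)\quad(y>\lambda-t).\tag{3.2}
$$
Its tails consist of geometrically damped copies of one piece of the normal density.

**Lemma 3.2.** *For each $t>0$ there is $\lambda=\lambda(t)$ for which (3.2) is the density of a law $F_t\in\mathcal F_\varepsilon$. This density obeys $f(y-t)/f(y+t)=e^{2t\psi_\lambda(y)}$. For every score $\psi$,*
$$
\Gamma(\psi,t)\ \ge\ \Gamma(\psi_{\lambda},t)=\int\sqrt{f(y-t)f(y+t)}\,dy=e^{-J(t)}.
$$

The construction is modelled on Huber's least favorable pairs for robust confidence limits [Hub68]. His contamination may be asymmetric, whereas here both members of the pair are shifts of one symmetric law.

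### 3.3 Few Large Displacements Are Cheapest

By (2.2), moving one fitted value by $t$ moves the whole fit by at least $t/\sqrt h$ in Euclidean norm. The one-way layout does this by moving $1/h$ coordinates by exactly $t$. Another design might move many more coordinates by smaller amounts. The next lemma shows that this is never cheaper.

**Lemma 3.3.** *If $\Gamma(\psi_\lambda,t)<1$, then*
$$
\Gamma(\psi_\lambda,x)\le\Gamma(\psi_\lambda,t)^{x^2/t^2}\qquad\text{for }0\le x\le t.
$$

**Lemma 3.4.** *$J$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,c^*(\varepsilon))$. The ratio $J(t)/t^2$ is nonincreasing, and tends to $I(F^*_\varepsilon)/2$ as $t\to0$.*

So a single function contains both Huber's minimal Fisher information and the breakdown point.

## 4. Least-Favorable Design

### 4.1 Admissible Scores

**Definition 4.1.** A score $\psi$ is *$(t,c)$-admissible*, for $t,c>0$, if:

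1. $\psi'$ is Lipschitz and vanishes outside some interval $[-\Lambda,\Lambda]$;
2. $\Gamma(\psi,x)\le e^{-cx^2/t^2}$ for $0\le x\le t$;
3. $\psi'>0$ on $[-t-R,t+R]$, for some $R$ with $1-\alpha\mathbb P(|Z|\le R)<e^{-c}$.

**Lemma 4.2.**

*(a) If $0<c<J(t)$, then $\psi_{\lambda(t)}$ is a uniform limit of $(t,c)$-admissible scores.*

*(b) If $0<c<c^*(\varepsilon)$, then for some $t$, a positive multiple of $\psi_{\kappa^*}$ is a uniform limit of $(t,c)$-admissible scores.*

### 4.2 A Bound for Every Design

**Theorem 4.3.** *Let $\psi$ be $(t,c)$-admissible. There are $h_0,C>0$, depending only on $(\psi,t,c,\varepsilon)$, with the following property. For every design with $h\le h_0$ and every $F\in\mathcal F_\varepsilon$, there is an event $\mathcal E$ with*
$$
\mathbb P(\mathcal E^c)\le p\,\exp\Big(-\frac{c-Ch^{1/5}}{h}\Big)
$$
*on which the $(M)$-estimate is unique and $\hat u=X(\hat\theta-\theta_0)$ obeys $\|\hat u\|_\infty<t$. Moreover, with $B=\mathbb E_F\psi'$, for all $v\in\mathcal L$,*
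$$
\mathbb E\Big[\big(\langle v,\hat u\rangle-B^{-1}\langle v,\psi(W)\rangle\big)^2\,\mathbf 1_{\mathcal E}\Big]\le Ch\|v\|^2 .\tag{4.1}
$$

Here and below, functions act on vectors coordinatewise. For the rest of this section, constants depend only on $(\psi,t,c,\varepsilon)$.

### 4.3 A Lipschitz Version of the Estimate

Let $[x]_t$ denote $x$ clipped to $[-t,t]$. Define the modified score
$$
\chi(w,x)=\psi(w-[x]_t)-b\,(x-[x]_t),\qquad b=\|\psi\|_\infty/t+2c/t^2 .
$$
It equals $\psi(w-x)$ when $|x|\le t$. We realize the errors as $W_j=F^{-1}(\Phi(G_j))$, with $G\sim N(0,I_n)$.

**Lemma 4.4.** *There are constants $s,C_0>0$ such that the event*
$$
\mathcal G=\Big\{\sum_{j:\,|W_j|\le R}u_j^2\ge s\|u\|^2\ \text{ for all }u\in\mathcal L\Big\}
$$
*has $\mathbb P(\mathcal G^c)\le pe^{-c/h}$, and there is an odd $C_0$-Lipschitz map $U:\mathbb R^n\to\mathcal L$ with $P\chi(W,U(G))=0$ on $\mathcal G$.*

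We write $U$ for $U(G)$. For $v\in\mathbb R^n$, define the linearization remainder
$$
S_v=\sum_jv_j\big\{\chi(W_j,U_j)-\psi(W_j)+BU_j\big\}.
$$

**Lemma 4.5.** *$\mathbb ES_v^2\le Ch\|v\|^2$. If $\sigma>0$ and $\sigma\|v\|_\infty\le1/C$, then $\log\mathbb Ee^{\sigma S_v}\le C\sigma^2h\|v\|^2$.*

Gaussian Poincaré inequalities were applied to fixed-design $(M)$-estimates in [LBEK18]. Lower bounds on the curvature from the small errors alone, as in $\mathcal G$, appear in [dNS21].

### 4.4 Freezing the Fit on a Rare Event

Gaussian concentration already bounds the tails of $U_i$, but with an exponent that depends on $C_0$. To obtain the exact exponent, we tilt the rare event so that every fitted value becomes nearly deterministic. A scalar Chernoff bound can then be applied to each coordinate.

**Lemma 4.6.** *Let $\mathbb P(\mathcal A)>0$ and $M>C_0^2$. There is a probability measure $\nu$ carried by $\mathcal A$, with relative entropy $D$ and mean $\delta=\mathbb E_\nu U\in\mathcal L$, such that*
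$$
\operatorname{Var}_\nu(U_j)\le Mh\quad\text{for all }j,\qquad D\le\log\frac1{\mathbb P(\mathcal A)}+\frac{\|\delta\|^2}{2M}.
$$

The idea of removing correlations by a tilt of small entropy cost comes from nonlinear large deviations and mean-field approximation [CD16, Eld20].

**Lemma 4.7.** *For $h\le h_0$ and every $i$ with $h_i>0$,*
$$
\mathbb P\big(\mathcal G\cap\{U_i\ge t\}\big)\le\exp\Big(-\frac{c-Ch^{1/5}}{h_i}\Big).
$$

## 5. Minimax Error and Minimax Variance

Fix $\varepsilon\in(0,1)$ and $c>0$. Put $t^*(c)=J^{-1}(c)$ if $c<c^*(\varepsilon)$, and $t^*(c)=\infty$ otherwise.

**Theorem 5.1 (Minimax uniform error).**
$$
\max_{\mathbf X\in\mathcal D(c)}\mathcal T(\mathbf X)=\mathcal T(\mathbf X^c)=t^*(c).
$$
*More precisely:*

- *If $t>t^*(c)$, there are scores arbitrarily close to $\psi_{\lambda(t)}$, not depending on the design, whose $(M)$-estimates satisfy $\sup_{F\in\mathcal F_\varepsilon}\mathbb P(\|X(\hat\theta-\theta_0)\|_\infty>t)\to0$ for every $\mathbf X\in\mathcal D(c)$.*
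- *If $t<t^*(c)$, there is one law $F\in\mathcal F_\varepsilon$ under which, at $\mathbf X^c$, every estimator has $\sup_{\theta_0}\mathbb P(\|X(\hat\theta-\theta_0)\|_\infty>t)\to1$.*

**Theorem 5.2 (Minimax variance and its breakdown).**

- *If $c<c^*(\varepsilon)$, then $\mathcal V(\mathbf X)=1/I(F_\varepsilon^*)$ for every $\mathbf X\in\mathcal D(c)$. For each $\eta>0$ there is a score with $\sup_{F\in\mathcal F_\varepsilon}V(\psi,F)\le1/I(F^*_\varepsilon)+\eta$ whose $(M)$-estimate obeys, for every $\mathbf X\in\mathcal D(c)$,*
$$
\frac{a^{\mathsf T}(\hat\theta-\theta_0)}{\sigma_a\sqrt{V(\psi,F)}}\Longrightarrow N(0,1),\qquad\text{uniformly in }a\ne0\text{ and }F\in\mathcal F_\varepsilon .
$$
- *If $c\ge c^*(\varepsilon)$, then $\mathcal V(\mathbf X^c)=\infty$.*

The breakdown point is shared by the unmodified Huber estimate and by least absolute deviations (LAD). Let the set $O$ of outliers contain each index independently with probability $\varepsilon$, and let $s_j$ be independent fair signs. Set $W_j=s_j\mu_j$ for $j\in O$, and hold the other errors fixed. Say that an estimate *breaks down* if its minimizers are unbounded as the amplitudes $\mu_j$ range over $[0,\infty)$.

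**Corollary 5.3.**

- *Let $c<c^*(\varepsilon)$ and $\mathbf X\in\mathcal D(c)$. With probability tending to one, neither LAD nor any Huber estimate breaks down. On the same event, LAD recovers $\theta_0$ exactly if the errors outside $O$ vanish.*
- *Let $c\ge c^*(\varepsilon)$. At $\mathbf X^c$, with probability tending to one, LAD and all Huber estimates break down.*

## 6. Discussion

The two payoffs approach the breakdown point differently. The variance of each contrast keeps its classical value up to $c^*$, in agreement with the limit $m\to\infty$ of the formula in [DM15]. It then jumps to infinity. The uniform error diverges continuously, and so gives the warning that the variance does not.

The values are worst-case over designs. A particular design can do much better, as the Gaussian design does in [DM15]. Leverages alone cannot certify this, since the one-way layout has the same leverages as any other equal-leverage design of its size.

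Symmetry of the contamination is essential, because without it even a location estimate has a nonvanishing bias. We have also taken $\varepsilon$ and the scale of the normal component as known.

The upper bounds in Theorems 5.1 and 5.2 use smooth perturbations of Huber's score, with a small positive slope over a long interval. For the unperturbed score we have proved only Corollary 5.3. Whether it attains the exact values for all $c<c^*$ is left open.

## Appendix: Proofs

### Proof of Lemma 3.1

For $x\ge0$ we have $\psi(w-x)\le\psi(w)$. Since $H$ is symmetric,
$$
\mathbb E_He^{x\psi(W-x)}\le\mathbb E_H\cosh(x\psi(W))\le\cosh(x\|\psi\|_\infty).
$$
This proves the first claim. A shift of the normal density gives $\mathbb Ee^{x\psi(Z-x)}=e^{-x^2/2}\,\mathbb Ee^{-x(Z-\psi(Z))}$. The variable $Z-\psi(Z)$ is symmetric, and (3.1) follows. ∎

### Proof of Lemma 3.2

For $y>\lambda-t$ we have $\phi(y+2t)=e^{-2t(y+t)}\phi(y)\le e^{-2\lambda t}\phi(y)$. By induction, $f\ge\alpha\phi$ everywhere. The total mass of $f$ is
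$$
\alpha\Big\{2\Phi(\lambda+t)-1+2\,\frac{\Phi(\lambda+t)-\Phi(\lambda-t)}{e^{2\lambda t}-1}\Big\}.
$$
This is continuous in $\lambda$. It tends to $\infty$ as $\lambda\to0$ and to $\alpha<1$ as $\lambda\to\infty$, so some $\lambda=\lambda(t)$ gives mass one. Then $F_t=\alpha\Phi+\varepsilon H$, with $H$ symmetric and carried by $\{|w|\ge\lambda+t\}$.

The ratio $f(y-t)/f(y+t)$ equals $e^{2ty}$ for $|y|\le\lambda$ and $e^{2t\lambda}$ for $y>\lambda$. By symmetry it equals $e^{2t\psi_\lambda(y)}$ for all $y$.

For any score $\psi$, Lemma 3.1, the symmetry of $f$, and the arithmetic–geometric mean inequality give
$$
\Gamma(\psi,t)\ge\mathbb E_{F_t}e^{t\psi(W-t)}=\frac12\int\big\{f(y+t)e^{t\psi(y)}+f(y-t)e^{-t\psi(y)}\big\}dy\ge\int\sqrt{f(y-t)f(y+t)}\,dy .
$$
Take $\psi=\psi_\lambda$. The first inequality is then an equality, because $\psi_\lambda(w-t)=\lambda\operatorname{sign}(w)$ for $|w|\ge\lambda+t$. The second is an equality by the ratio formula. In particular, $\lambda(t)$ attains the infimum defining $J(t)$. ∎

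### Proof of Lemma 3.3

We use a sign-change argument of the kind in [KN63]. Let $\zeta$ equal $(|Z|-\lambda)_+$ with probability $\alpha$, and $|Z+\lambda|$ with probability $\varepsilon$. By (3.1),
$$
\Gamma(\psi_\lambda,x)=e^{-x^2/2}\,\mathbb E\cosh(x\zeta).
$$
Define $\sigma>0$ by $\mathbb E\cosh(t\zeta)=e^{\sigma^2t^2/2}$. The hypothesis says that $\sigma<1$. We must show that $\mathbb E\cosh(x\zeta)\le e^{\sigma^2x^2/2}=\mathbb E\cosh(x|\sigma Z|)$ for $0\le x\le t$.

The law of $\zeta$ has an atom at $0$. On $(0,\infty)$ it has density
$$
\phi(y)\,e^{-\lambda^2/2}\big\{(2-\varepsilon)e^{-\lambda y}+\varepsilon e^{\lambda y}\big\}.
$$
Since $\sigma<1$, the ratio of this density to that of $|\sigma Z|$ is log-convex and tends to infinity. Hence the signed measure $\pi=\operatorname{law}(\zeta)-\operatorname{law}(|\sigma Z|)$ is nonpositive on some interval $(y_1,y_2)$, with $0\le y_1<y_2<\infty$, and nonnegative off it. By construction, $\pi$ integrates both $1$ and $\cosh(ty)$ to zero.

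Write $\cosh(xy)=g(\cosh(ty))$. The function $g$ is concave, because its derivative $x\sinh(xy)/(t\sinh(ty))$ is nonincreasing in $y$. Let $\ell$ be the affine function that agrees with $g$ at $\cosh(ty_1)$ and $\cosh(ty_2)$. Then $(g-\ell)(\cosh ty)$ is nonnegative on $(y_1,y_2)$ and nonpositive off it. Therefore
$$
\int\cosh(xy)\,d\pi=\int(g-\ell)(\cosh ty)\,d\pi\le0.\qquad∎
$$

### Proof of Lemma 3.4

Distinct shifts of a density differ, so Lemma 3.2 gives $J>0$. Lemma 3.3 with $\lambda=\lambda(t)$ gives $J(x)\ge(x/t)^2J(t)$ for $x\le t$.

For $t'>t$, apply Lemma 3.2 at $t'$ to the score $(t/t')\psi_\lambda$, with $\lambda=\lambda(t)$:
$$
e^{-J(t')}\le\alpha\,\mathbb Ee^{t\psi_\lambda(Z-t')}+\varepsilon\cosh(\lambda t)<e^{-J(t)}.
$$
Thus $J(t)<J(t')\le(t'/t)^2J(t)$, so $J$ is strictly increasing and continuous.

Expanding (3.1), and using $\mathbb EZ\psi_\lambda(Z)=\mathbb P(|Z|\le\lambda)$, gives
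$$
\Gamma(\psi_\lambda,x)=1-\big(\bar B(\lambda)-\bar A(\lambda)/2\big)x^2+O(x^4).
$$
Letting $x\to0$ in Lemma 3.3 yields
$$
J(t)/t^2\le\bar B-\bar A/2\le\bar B^2/(2\bar A)\le I(F^*_\varepsilon)/2 .
$$
The choice $\lambda=\kappa^*$ gives $\liminf_{t\to0}J(t)/t^2\ge I(F^*_\varepsilon)/2$.

Finally,
$$
\Gamma(\psi_\lambda,t)\ge\alpha e^{-\lambda t}+\varepsilon\cosh(\lambda t)=(1-\tfrac\varepsilon2)e^{-\lambda t}+\tfrac\varepsilon2e^{\lambda t}\ge\sqrt{\varepsilon(2-\varepsilon)}=e^{-c^*}.
$$
Take $\lambda t=\operatorname{artanh}\alpha$. The last inequality is then an equality, and the first becomes one as $t\to\infty$. So $J(t)\to c^*$. ∎

### Proof of Lemma 4.2

We first prove a perturbation statement. Suppose that $c<c_0<c^*$, and that a multiple $\psi_0$ of a Huber score satisfies
$$
\Gamma(\psi_0,x)\le e^{-c_0x^2/t^2},\qquad0\le x\le t.\tag{A.1}
$$
We claim that $\psi_0$ is a uniform limit of $(t,c)$-admissible scores.

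Since $\varepsilon<e^{-c^*}<e^{-c}$, a number $R$ as in condition 3 exists. Convolve $\psi_0$ with a narrow, even, smooth probability kernel of compact support. Then add a small multiple of a smooth score whose derivative has compact support and is positive on $[-t-R,t+R]$. The result $\psi$ satisfies conditions 1 and 3, and is as close to $\psi_0$ as we wish.

By (3.1) and the mean value theorem, on $[0,t]$,
$$
|\Gamma(\psi,x)-\Gamma(\psi_0,x)|\le C x^2\|\psi-\psi_0\|_\infty .
$$
On the same interval, $e^{-cx^2/t^2}-e^{-c_0x^2/t^2}\ge(c_0-c)e^{-c_0}x^2/t^2$. So condition 2 holds once $\psi$ is close enough to $\psi_0$.

*(a)* By Lemmas 3.2–3.4, (A.1) holds for $\psi_0=\psi_{\lambda(t)}$ and $c_0=J(t)$.

*(b)* Choose $c_0\in(c,c^*)$ and $y>0$ with $\log\cosh y=c_0$. Since $e^{-2c^*}=1-\alpha^2$, we have $\tanh y<\alpha$.

Put $q(x)=\mathbb E\psi_{\kappa^*}(Z+x)/\kappa^*$. This function increases from $0$ to $1$ and has a positive continuous derivative. For all large $t$,
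$$
\alpha q(x)\ge\tanh(yx/t),\qquad0\le x\le t .
$$
Indeed, fix $x_0$ with $\alpha q(x_0)\ge\tanh y$. The inequality is immediate for $x\ge x_0$. On $[0,x_0]$, the ratio $q(x)/x$ is bounded below, while $\tanh(yx/t)\le yx/t$.

Take $\psi_0=y\psi_{\kappa^*}/(t\kappa^*)$ and write $z=yx/t$. For $|r|\le1$, convexity gives $e^{zr}\le\cosh z+r\sinh z$. Hence
$$
\Gamma(\psi_0,x)\le\cosh z-\alpha q(x)\sinh z\le1/\cosh z\le e^{-c_0x^2/t^2}.
$$
The last step uses the concavity of $r\mapsto\log\cosh\sqrt r$. This is (A.1). ∎

### Proof of Lemma 4.4

*The event.* Let $x_j\in\mathbb R^p$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal L$. Then $\sum_jx_jx_j^{\mathsf T}=I$ and $\|x_j\|^2=h_j$. Put
$$
Q_j=\mathbf 1\{|W_j|\le R\}\,x_jx_j^{\mathsf T},\qquad q=\mathbb P(|W_j|\le R)\ge q_0:=\alpha\mathbb P(|Z|\le R).
$$
For $y>0$, the function $r\mapsto\log(1-q+qe^{-yr})$ is convex and vanishes at $0$. So, omitting zero rows,
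$$
\log\mathbb Ee^{-(y/h)Q_j}=\log(1-q+qe^{-yh_j/h})\,\frac{x_jx_j^{\mathsf T}}{h_j}\preceq\log(1-q_0+q_0e^{-y})\,\frac{x_jx_j^{\mathsf T}}{h}.
$$
By (2.5),
$$
\mathbb P(\mathcal G^c)\le p\exp\Big\{\frac{ys+\log(1-q_0+q_0e^{-y})}{h}\Big\}.
$$
Since $1-q_0<e^{-c}$, we can take $y$ large and then $s\in(0,1)$ small to make this at most $pe^{-c/h}$.

*Clipping the errors.* The quantities $\chi(W_j,\cdot)$, $\psi(W_j)$, $\psi'(W_j)$ and the event $\mathcal G$ are unchanged if $W_j$ is replaced by
$$
\bar W_j=[W_j]_{\Lambda+t}=\tau(G_j),\qquad\tau(g)=[F^{-1}(\Phi(g))]_{\Lambda+t}.
$$
The law $F$ is symmetric and dominates $\alpha\Phi$, so $F^{-1}$ is continuous and $\tau$ is odd. For $g<g'$, the open interval between $\tau(g)$ and $\tau(g')$ has $F$-measure at most $\Phi(g')-\Phi(g)$. Therefore
$$
\alpha\phi(\Lambda+t)\,\big(\tau(g')-\tau(g)\big)\le\phi(0)\,(g'-g).
$$
So $\tau$ is Lipschitz, uniformly in $H$.

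*The map.* The equation $P\chi(\bar W,u)=0$ always has a solution $u\in\mathcal L$. It is the stationarity condition of the convex coercive function $-\sum_j\int_0^{u_j}\chi(\bar W_j,x)\,dx$ on $\mathcal L$.

Let $\gamma>0$ be the smaller of $b$ and the minimum of $\psi'$ on $[-t-R,t+R]$. The map $x\mapsto-\chi(w,x)$ is nondecreasing, and its slope is at least $\gamma$ when $|w|\le R$. Let $u,u'$ be solutions at two points $G,G'$ of $\mathcal G$. Since $u-u'\in\mathcal L$,
$$
\begin{aligned}
\gamma s\|u-u'\|^2&\le\langle u-u',\chi(\bar W,u')-\chi(\bar W,u)\rangle\\
&=\langle u-u',\chi(\bar W,u')-\chi(\bar W',u')\rangle
\le\|\psi'\|_\infty\|u-u'\|\,\|\bar W-\bar W'\| .
\end{aligned}
$$
Thus, on the symmetric set $\mathcal G$, the solution is unique and is a $C_0$-Lipschitz function of $G$. It is odd there, because $\chi(-w,-x)=-\chi(w,x)$.

Kirszbraun's theorem extends it to a $C_0$-Lipschitz map $\tilde U:\mathbb R^n\to\mathcal L$. Take $U(G)=\{\tilde U(G)-\tilde U(-G)\}/2$. ∎

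### Proof of Lemma 4.5

As a function of $G$, $S_v$ is Lipschitz and odd, so it has mean zero. Put $r(w,x)=\chi(w,x)-\psi(w)$. As $(w',x')\to(w,x)$,
$$
\big|r(w',x')-r(w,x)+\psi'(w)(x'-x)\big|\le\big(C|x|+o(1)\big)\big(|w'-w|+|x'-x|\big).
$$
For $|x|<t$ this holds because $\psi'$ is Lipschitz. For $|x|\ge t$ it holds because $r$ is Lipschitz.

Let $\omega_j=\psi'(W_j)-B$ and $\Delta=\operatorname{diag}(v)$. Summing over $j$ and using Cauchy–Schwarz, we get, as $G'\to G$,
$$
\big|S_v(G')-S_v(G)+\langle\Delta\omega,U(G')-U(G)\rangle\big|\le\big(C\|\Delta U\|+o(1)\big)\|G'-G\| .
$$
Since $U$ takes values in $\mathcal L$, it follows that almost everywhere
$$
\|\nabla S_v\|\le C\big(\|P\Delta\omega\|+\|\Delta U\|\big).\tag{A.2}
$$

Each of the two vectors $\xi=P\Delta\omega$ and $\xi=\Delta U$ satisfies
$$
\mathbb Ee^{\langle y,\xi\rangle}\le e^{C_1y^{\mathsf T}\Sigma y/2}\qquad\text{for all }y .
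$$
For the first, take $\Sigma=P\Delta^2P$ and apply Hoeffding's lemma to the independent, bounded, centered variables $\omega_j$. For the second, take $\Sigma=\Delta P\Delta$ and apply (2.3) to the odd Lipschitz function $\langle P\Delta y,U\rangle$. In both cases,
$$
\|\Sigma\|_{\rm op}\le\|v\|_\infty^2,\qquad\operatorname{Tr}\Sigma=\sum_jv_j^2h_j\le h\|v\|^2 .
$$
In particular, $\mathbb E\|\xi\|^2\le C_1h\|v\|^2$. Now put $y=\sqrt\beta\,g$ with $g$ standard normal, and average over $g$. If $C_1\beta\|v\|_\infty^2\le1/2$, this gives
$$
\mathbb Ee^{\beta\|\xi\|^2/2}\le\det(I-C_1\beta\Sigma)^{-1/2}\le e^{C_1\beta h\|v\|^2}.
$$
Insert (A.2) into the second and third inequalities of (2.3). The second gives the variance bound. The third, with Cauchy–Schwarz, gives the exponential bound. ∎

### Proof of Lemma 4.6

For $y\in\mathcal L$, put
$$
\Theta(y)=\log\mathbb E\big[\mathbf 1_{\mathcal A}e^{\langle y,U\rangle}\big]-M\|y\|^2/2 .
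$$
This function is smooth. By (2.3) it is at most $-(M-C_0^2)\|y\|^2/2$, so it has a maximizer $y$.

Let $d\nu\propto\mathbf 1_{\mathcal A}e^{\langle y,U\rangle}d\mathbb P$. The first-order condition is $\delta=My$. The second-order condition is $\operatorname{Var}_\nu\langle v,U\rangle\le M\|v\|^2$ for all $v\in\mathcal L$. Taking $v=Pe_j$ gives $\operatorname{Var}_\nu(U_j)\le Mh_j$. Finally,
$$
D=\langle y,\delta\rangle-\Theta(y)-M\|y\|^2/2\le\frac{\|\delta\|^2}{2M}-\Theta(0),
$$
and $\Theta(0)=\log\mathbb P(\mathcal A)$. ∎

### Proof of Lemma 4.7

*Scalar bounds.* We claim that
$$
\log\mathbb Ee^{x\chi(W_1,x)}\le-cx^2/t^2\qquad\text{for all }x\in\mathbb R.\tag{A.3}
$$
By symmetry it suffices to treat $x\ge0$. For $x\le t$, this is condition 2 together with Lemma 3.1. For $x>t$, the left side is at most
$$
-c+(x-t)(\|\psi\|_\infty-bx)\le-c-c(x-t)(x+t)/t^2=-cx^2/t^2,
$$
by the choice of $b$.

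Expanding (A.3) at $x=0$ gives $\mathbb E_F\psi^2/2-B\le-c/t^2$. Since $\psi(W_1)$ is bounded and symmetric, it follows that
$$
\log\mathbb Ee^{x(\psi(W_1)-Bx)}\le-cx^2/t^2+Cx^4\qquad\text{for }|x|\le1.\tag{A.4}
$$

*The tilted measure.* Let $\mathcal A=\mathcal G\cap\{U_i\ge t\}$, which we may assume has positive probability. Put $\eta=h^{1/5}$, and apply Lemma 4.6 with $M=1/\eta$. This is allowed when $h_0$ is small. Since $\delta_i\ge t$, (2.2) gives
$$
\|\delta\|^2\ge t^2/h_i.\tag{A.5}
$$

Let $N=\{j:|\delta_j|>\eta\}$, and let $v_j=\delta_j\mathbf 1\{j\notin N\}$. Define
$$
\Xi=\sum_{j\in N}\delta_j\chi(W_j,\delta_j)+\sum_{j\notin N}\delta_j\big(\psi(W_j)-B\delta_j\big).
$$
On $\mathcal A$, the vector $\chi(W,U)$ is orthogonal to $\delta\in\mathcal L$. This can be written as
$$
0=\Xi+\sum_{j\in N}\delta_j\big\{\chi(W_j,U_j)-\chi(W_j,\delta_j)\big\}+S_v+B\langle v,\delta-U\rangle .
$$
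We bound the expectation of each term under $\nu$.

- The vector $\delta$ is deterministic, so under $\mathbb P$ the terms of $\Xi$ are independent. By (A.3), (A.4) and (2.4),
$$
\mathbb E_\nu\Xi\le D-(c/t^2-C\eta^2)\|\delta\|^2 .
$$
- The function $\chi$ is Lipschitz, and $\sum_{j\in N}|\delta_j|\le\|\delta\|^2/\eta$. So the second term has expectation at most
$$
C\sqrt{Mh}\,\|\delta\|^2/\eta=C\eta\|\delta\|^2 .
$$
- Since $\|v\|_\infty\le\eta$, Lemma 4.5 applies with $\sigma=1/(C\eta)$. By (2.4),
$$
\mathbb E_\nu S_v\le D/\sigma+C\sigma h\|v\|^2\le C\eta D+C\eta^4\|\delta\|^2 .
$$
- The last term has expectation zero, by the definition of $\delta$.

Adding these bounds gives $(1+C\eta)D\ge(c/t^2-C\eta)\|\delta\|^2$. By Lemma 4.6, after enlarging $C$,
$$
\log\frac1{\mathbb P(\mathcal A)}\ge D-\frac\eta2\|\delta\|^2\ge(c-C\eta)\frac{\|\delta\|^2}{t^2}.
$$
For small $h_0$ we have $c-C\eta>0$, and (A.5) completes the proof. ∎

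### Proof of Theorem 4.3

Let $\mathcal E=\mathcal G\cap\{\|U\|_\infty<t\}$, and let $c'=c-Ch^{1/5}$ be as in Lemma 4.7. Take $h_0$ small enough that $h\le c'$.

Coordinates with $h_i=0$ have $U_i=0$. The function $x\mapsto x^{-1}e^{-c'/x}$ increases on $(0,c']$. So Lemmas 4.4 and 4.7, with symmetry, give
$$
\mathbb P(\mathcal E^c)\le pe^{-c/h}+2\sum_i\frac{h_i}{h}e^{-c'/h}\le\frac{3p}{h}e^{-c'/h}.
$$
The factor $3/h$ is absorbed by enlarging $C$, since $h\log(3/h)=O(h^{1/5})$.

On $\mathcal E$ we have $P\psi(W-U)=0$. Hence $U$ minimizes the convex function $\sum_j\rho(W_j-u_j)$ over $\mathcal L$. Its Hessian at $U$ is positive definite on $\mathcal L$, by condition 3 and the definition of $\mathcal G$. So the minimizer is unique, and $\hat u=U$.

For $v\in\mathcal L$, the estimating equation gives $S_v=B\langle v,\hat u\rangle-\langle v,\psi(W)\rangle$ on $\mathcal E$. Since $B\ge\alpha\mathbb E\psi'(Z)>0$, (4.1) follows from Lemma 4.5. ∎

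### Proof of Theorem 5.1

*Upper bound.* Let $t>t^*(c)$, and choose $c'\in(c,J(t))$. Take a $(t,c')$-admissible score from Lemma 4.2(a). Along any $\mathbf X\in\mathcal D(c)$, Theorem 4.3 bounds the failure probability, uniformly in $F$, by
$$
\exp\Big(\frac{h\log p-c'+Ch^{1/5}}{h}\Big)\to0 .
$$

*Lower bound.* Let $t<t'<t^*(c)$, so that $J(t')<c$. Use the design $\mathbf X^c$ and the law $F_{t'}$, with density $f$ and tuning $\lambda=\lambda(t')$. Draw the $p$ cell parameters independently and uniformly from $\{-t',t'\}$. An estimator with uniform error at most $t$ identifies all $p$ signs.

By Lemma 3.2, the Bayes error for the sign in one cell is
$$
e_k=\frac12\int\min\Big\{\prod_{j=1}^kf(y_j-t'),\ \prod_{j=1}^kf(y_j+t')\Big\}dy
=\frac12e^{-kJ(t')}\,\mathbb E\exp\Big(-t'\Big|\sum_{j=1}^k\psi_\lambda(\tilde Y_j)\Big|\Big).
$$
Here the $\tilde Y_j$ are i.i.d. with the even density proportional to $\sqrt{f(y-t')f(y+t')}$. Jensen's inequality gives
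$$
e_k\ge\tfrac12\exp\big(-kJ(t')-t'\lambda\sqrt k\big),
$$
so $pe_k\to\infty$. The cells are independent. Any rule therefore identifies all the signs with probability at most $(1-e_k)^p\to0$. ∎

### Proof of Theorem 5.2

*The case $c<c^*$.* Choose $c'\in(c,c^*)$, and a $(t,c')$-admissible score from Lemma 4.2(b). Let $v\in\mathcal L$ be the unit vector of a contrast.

By Theorem 4.3, $\langle v,\hat u\rangle-B^{-1}\langle v,\psi(W)\rangle\to0$ in probability, uniformly in $v$ and $F$. The variables $\psi(W_j)$ are centered and bounded, with variance at least $\alpha\mathbb E\psi(Z)^2$. Also $\|v\|_\infty\le\sqrt h$. The Berry–Esseen theorem now gives the stated uniform normality.

Next,
$$
\sup_{F\in\mathcal F_\varepsilon}V(\psi,F)\le\frac{\alpha\mathbb E\psi(Z)^2+\varepsilon\|\psi\|_\infty^2}{(\alpha\mathbb EZ\psi(Z))^2}.
$$
The right side is continuous in $\psi$ under uniform convergence. It equals $1/I(F^*_\varepsilon)$ at every positive multiple of $\psi_{\kappa^*}$. So it can be made smaller than $1/I(F^*_\varepsilon)+\eta$, and $\mathcal V(\mathbf X)\le1/I(F^*_\varepsilon)$.

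For the reverse inequality, apply (2.1) to the submodel $X\theta_0=sv$, in which $a^{\mathsf T}\theta_0/\sigma_a=s$.

*The case $c\ge c^*$.* Use the design $\mathbf X^c$ and the contrast $\sum_l\theta_{0,l}$, for which $\sigma_a^2=p/k$. Fix $K$, and choose $\mu>2\sigma_a\sqrt K$.

Put $r=(1-\alpha)/(1+\alpha)$. Let $\xi_j$ be i.i.d. integers with $\mathbb P(\xi_j=i)=\alpha r^{|i|}$ for $i\in\mathbb Z$. Let $W_j=Z_j+\mu\xi_j$, with independent standard normal $Z_j$. This law belongs to $\mathcal F_\varepsilon$. (Geometric lattice contaminations of the normal also appear in Mallows' problem [Mal78].)

Draw the cell parameters independently and uniformly from $\{0,\mu\}$. Reveal the $Z_j$ to the statistician, which can only lower the risk. The data in cell $l$ are then the integers $y_j=\theta_{0,l}/\mu+\xi_j$.

The likelihood ratio of the two parameter values is $r^{\#\{y_j\ge1\}-\#\{y_j\le0\}}$. Call a cell *tied* if these two counts are equal. In a tied cell the posterior is uniform. Under either parameter value, a tie has probability
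$$
\binom{k}{k/2}\Big(\frac\varepsilon2\Big)^{k/2}\Big(1-\frac\varepsilon2\Big)^{k/2}\ge\frac{e^{-c^*k}}{k+1}.\tag{A.6}
$$
Since $p\ge k^2e^{c^*k}$, the number of tied cells tends to infinity in probability.

Given the data, $\sum_l\theta_{0,l}/\mu$ is a sum of independent Bernoulli variables, and those from tied cells are fair. Its largest atom therefore tends to zero in probability. An interval of half-length $\sigma_a\sqrt K$ contains at most one multiple of $\mu$. So for every estimator, the truncated loss equals $K$ with probability tending to one. Letting $K\to\infty$ gives $\mathcal V(\mathbf X^c)=\infty$. ∎

### Proof of Corollary 5.3

*The case $c<c^*$.* Take a $(t,c')$-admissible score with $c<c'<c^*$. Introduce auxiliary errors $\tilde W_j$, equal to $s_j(\Lambda+t)$ on $O$ and standard normal off $O$. They are i.i.d. with a law in $\mathcal F_\varepsilon$.

On the event $\mathcal E\subset\mathcal G$ of Theorem 4.3 for these errors, put
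$$
z=\psi(\tilde W-\hat u)/\|\psi\|_\infty .
$$
This vector is orthogonal to $\mathcal L$. It equals $s_j$ on $O$, and $|z_j|\le1$ everywhere. By condition 3, $|z_j|<1$ whenever $|\tilde W_j|\le R$. These indices lie outside $O$, and on $\mathcal G$ no nonzero $u\in\mathcal L$ vanishes at all of them. Hence, for every nonzero $u\in\mathcal L$,
$$
d(u):=\sum_{j\notin O}|u_j|-\sum_{j\in O}s_ju_j=\sum_{j\notin O}\big(|u_j|+z_ju_j\big)>0 .
$$
This conclusion involves only $O$ and the signs. By compactness, $d(u)\ge\gamma\|u\|$ for some $\gamma>0$.

For the actual errors, whatever the amplitudes,
$$
\|W-u\|_1-\|W\|_1\ge d(u)-2\sum_{j\notin O}|W_j| .
$$
So the LAD minimizers are bounded uniformly in the amplitudes. They equal $\theta_0$ when the last sum vanishes. Huber's loss differs from $\lambda|x|$ by at most $\lambda^2/2$, so its minimizers are bounded as well.

*The case $c\ge c^*$.* A cell contains exactly $k/2+1$ positive outliers with probability at least $\varepsilon/4$ times (A.6). So, with probability tending to one, some cell has a strict majority of positive outliers. As their amplitudes tend to infinity, so do the median and every Huber estimate in that cell. ∎
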